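# Infinite-Horizon Equivalence of Distributed Momentum SGD, Centralized SGD and the SGD Diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Almost-sure results for stochastic gradient descent (SGD) are usually extended to momentum and to distributed training one property at a time. We prove a general transfer principle for smooth non-convex losses with non-degenerate, possibly discrete, gradient noise. Distributed momentum SGD and centralized SGD with the same effective step sizes $\eta_n$ can be coupled so that, outside one event of probability $O((\sum\eta_n^2)^{1/2})$, their root-mean-square distance is $O(\eta_n)$ at every iteration. No convexity or stability is assumed, and no constant depends on the horizon. Under the Robbins–Monro condition, the two algorithms therefore have the same almost-sure asymptotic properties. A two-worker example shows that this condition is exact. Up to a logarithmic factor, the same coupling bounds hold between SGD and its diffusion approximation. For momentum alone, under extra regularity, the coupling persists whenever $\sum\eta_n^3<\infty$.

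## I. Introduction

SGD [1] and its momentum variant [2] are the standard tools for training large models. When the data are spread over $m$ workers, the task is

$$\min_{x\in\mathbb R^d}\ g(x),\qquad g(x)=\frac1m\sum_{i=1}^m g_i(x),\tag{1}$$

where worker $i$ observes only stochastic gradients of $g_i$. Three classical schemes avoid a global average at every step:

- **Periodic Simple-Averaging SGD (PSASGD)** [3] averages the local models once every $k$ steps.
- **Elastic Averaging SGD (EASGD)** [4] pulls each local model toward a shared anchor.
- **Decentralized Parallel SGD (D-PSGD)** [5] averages only between neighbors in a graph.

Time-averaged gradient bounds are known for these schemes, with and without momentum [6], [7]. Cheng, Jin, Qiao and Zhang [8] put their momentum versions in a common form and showed that the gradient at the last iterate vanishes under Robbins–Monro step sizes. Finer questions have each needed a separate analysis. Examples are network-independent rates [9], central limit theorems [10], and avoidance of unstable critical points [11], [12]. The answers repeatedly mirror those for centralized SGD, which suggests that the processes themselves are close.

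Existing comparisons of the processes need either a short horizon or a stable landscape. With a constant step $\eta$, momentum SGD tracks SGD for all time on strongly convex losses [13]. On general losses it does so in distribution for $O(1/\eta)$ steps, and near a manifold of minimizers for $O(1/\eta^2)$ steps [14]. Local SGD has been studied in the latter regime in [15].

Approximations by a stochastic differential equation (SDE) have the same limitation. They hold on bounded intervals of the time $\sum\eta_n$ [16], [17], or near a stable minimizer [18], [19]. Walton [20] transfers convergence rates from the SDE by using a Lyapunov function to damp the errors of successive intervals. Without such stability, Gronwall's inequality gives a factor $\exp(L\sum\eta_n)$, which diverges for every Robbins–Monro schedule.

**Our Contributions.** We show that non-degenerate noise can take the place of stability.

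- We couple momentum PSASGD, EASGD and D-PSGD with centralized SGD over an **arbitrary horizon**, with explicit polynomial constants (Theorem II.1).
- We deduce that, when $\sum\eta_n^2<\infty$, all these methods have **the same almost-sure asymptotic properties** (Theorem II.2).
- We prove that the **SDE approximation holds for all time** on general smooth losses (Theorem II.3).
- For momentum alone, we extend the horizon from $\eta^{-2}$ to $\eta^{-3}$ steps under extra regularity (Theorem II.4).
- We show that the condition $\sum\eta_n^2<\infty$ and the order of the failure probability are **sharp** (Theorem III.1).

We know of no earlier infinite-horizon coupling of these algorithms on general non-convex losses.

The strategy of steering one process toward another and paying for it in relative entropy comes from generalized couplings of SDEs [21], [22]. Square summability plays the role it has in Kakutani's theorem [23]. Those couplings shift a Gaussian noise, which cannot be done with mini-batch noise of finite support. We steer instead by occasionally taking the better of two samples, a device familiar from load balancing [24].

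## II. Main Results

### A. Definitions of Equivalence

Fix step sizes $\eta_n\to0$.

- **Equivalent sequences.** We write $(x_n)\sim(y_n)$ if
$$\|x_n-y_n\|=o(\sqrt{\eta_n})\quad\text{and}\quad\sum_n\|x_n-y_n\|^2<\infty .$$
- **Asymptotic property.** This is a Borel set $\mathcal A$ of sequences in $\mathbb R^d$ such that $x\in\mathcal A$ and $x\sim y$ imply $y\in\mathcal A$.
- **Certain property.** $\mathcal A$ is *certain* for an algorithm if, from every starting time and starting point, the sequence of worker averages lies in $\mathcal A$ almost surely.

The fluctuations of SGD around a non-degenerate minimizer have size $\sqrt{\eta_n}$, so this relation is finer than those fluctuations. Equivalent sequences have the same limit points and the same convergence rates down to that scale. By Cauchy–Schwarz, their running averages differ by $o(n^{-1/2})$.

### B. General Momentum-Based Iteration

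Let $X_n\in\mathbb R^{m\times d}$ have rows $x_n^{(i)}$, and let $G(X,\xi)$ have rows $\nabla g_i(x^{(i)},\xi^{(i)})$. A bar denotes the average of the rows. The samples $\xi_n=(\xi_n^{(1)},\dots,\xi_n^{(m)})$ are i.i.d. with law $\mu$ on a Polish space, and their $m$ components are independent. We use the iteration of [8]:

$$v_n=\alpha v_{n-1}+\epsilon_nG(X_n,\xi_n),\qquad X_{n+1}=W_n(X_n-v_n).\tag{2}$$

Here $\alpha\in[0,1)$, and $W_n=W$ if $k$ divides $n$, while $W_n=I$ otherwise. The matrix $W$ is symmetric and doubly stochastic, with $\lambda:=\|W-J\|<1$ for $J=\mathbf 1\mathbf 1^\top/m$.

We call $(\alpha,W,k)$ a *method*. A general $W$ gives D-PSGD, and $W=J$ gives PSASGD. EASGD is included by counting the anchor as a worker with zero loss. The *effective step size* and the *memory* of a method are

$$\eta_n=\frac{\epsilon_n}{1-\alpha},\qquad K=\frac1{1-\alpha}+\frac{k}{1-\lambda}.$$

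Methods are always compared at the same $\eta_n$. A run *started at* $(n_0,x)$ has $X_{n_0}=\mathbf 1x^\top$ and $v_{n_0-1}=0$. The method $(0,J,1)$ is centralized SGD:

$$y_{n+1}=y_n-\frac{\eta_n}{m}\sum_{i=1}^m\nabla g_i(y_n,\xi_n^{(i)}).\tag{3}$$

### C. Coupling over an Arbitrary Horizon

Write $\zeta_i(x,\xi)=\nabla g_i(x,\xi^{(i)})-\nabla g_i(x)$ and $\zeta(X,\xi)=\frac1m\sum_i\zeta_i(x^{(i)},\xi)$. We abbreviate $\zeta(\mathbf 1x^\top,\xi)$ to $\zeta(x,\xi)$.

**Assumption II.1.** There are positive constants $L,M,\sigma,H,s$ such that, for all $i,x,y,X$:

1. $\nabla g_i$ is $L$-Lipschitz, $\mathbb E\,\zeta_i(x,\xi)=0$, and $\mathbb E\|\nabla g_i(x,\xi^{(i)})\|^4\le M^4$.
2. $\mathbb E\|\zeta_i(x,\xi)\|^2\le\sigma^2$ and $\mathbb E\|\zeta_i(x,\xi)-\zeta_i(y,\xi)\|^2\le H\|x-y\|$.
3. $\mathbb E\,\langle u,\zeta(X,\xi)\rangle_+\ge s\|u\|$ for every $u\in\mathbb R^d$.

Bounded Lipschitz gradients and bounded variance are also assumed in [8]. We add a fourth moment, continuity of the noise, and item 3.

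The fourth moment is needed only for the $o(\sqrt{\eta_n})$ conclusions. The continuity condition holds with $H=2L\sigma$ if the sample gradients are $L$-Lipschitz. Item 3 is the usual excitation condition of the saddle-avoidance literature [25], [26]. Given item 1, it is equivalent to a uniform positive lower bound on the covariance of $\zeta$. No density is required.

**Assumption II.2.** The step sizes are positive and satisfy $0\le 1/\eta_{n+1}-1/\eta_n\le L$.

Since $L$ may be enlarged, this covers $\eta_n=cn^{-p}$ for all $0\le p\le1$. It implies $\sum\eta_n=\infty$, so the Robbins–Monro condition reduces to $\sum\eta_n^2<\infty$.

**Theorem II.1.** *Let Assumptions II.1–II.2 hold. Take two methods with memory at most $K$, a start $(n_0,x)$ with $6LK\eta_{n_0}\le1$, and a horizon $N\le\infty$. Put*

$$A=KM+\frac{H}{mL}+\frac{\sigma^2}{ms},\qquad V=\sum_{n=n_0}^{N}\eta_n^2 .$$

*There are a coupling of the two runs $X,X'$ and an event $\mathcal E$ such that*

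$$P(\mathcal E^c)\le\frac{110\,LA}{s}\sqrt V,\qquad \mathbb E\Big[\mathbf 1_{\mathcal E}\,\frac1m\sum_{i=1}^m\|x_n^{(i)}-x_n'^{(i)}\|^2\Big]\le(15A\eta_n)^2\tag{4}$$

*for all $n_0\le n\le N$. If $N=\infty$ and $V<\infty$, then almost surely on $\mathcal E$ we have $(x_n^{(i)})\sim(x_n'^{(j)})$ for all $i,j$.*

The idea is as follows. Both runs normally use the same sample. With probability proportional to their distance, the second run draws an extra sample and keeps whichever moves it more toward the first run. This outweighs any expansion caused by negative curvature, so the distance stays of order $\eta_n$. An intervention with probability of order $\eta_n$ changes the sampling law by only $O(\eta_n^2)$ in relative entropy. Hence the whole modified sequence is within $O(\sqrt V)$ of an i.i.d. sequence in total variation, even though the number of interventions may be infinite.

For the usual step $\eta=c/\sqrt N$, the theorem covers the entire training run with probability $1-O(c)$.

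It also bears on the early-stage acceleration studied in [8]. Let $\tau_a$ be the first time at which $\|\nabla g(\bar x_n)\|\le a$. Summing (4) over $n$ and applying Markov's inequality gives

$$P(\tau_{a+b}>N)\le P(\tau_a^{\rm SGD}>N)+\frac{110LA\sqrt V}{s}+\frac{225L^2A^2V}{b^2},$$

and the same holds with the algorithms exchanged. Up to these errors, momentum affects hitting times only by multiplying the step size by $1/(1-\alpha)$.

### D. Last-Iterate Equivalence

The next theorem needs no smallness condition on the initial steps.

**Theorem II.2.** *Let Assumptions II.1–II.2 hold, and let $\sum\eta_n^2<\infty$.*

*(a) Take any run of one method, a second method, and $\delta>0$. For large $n_0$ there is a run of the second method, started at time $n_0$ from a random point independent of its subsequent samples, such that with probability at least $1-\delta$ all worker sequences of both runs are equivalent.*

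*(b) An asymptotic property that is certain for one method is certain for every method. In particular, it is certain for (2) if and only if it is certain for centralized SGD.*

Consider any problem in this class to which an almost-sure theorem for SGD applies from every start. If its conclusion is an asymptotic property, it holds for every worker of momentum PSASGD, EASGD and D-PSGD. Such conclusions include:

- vanishing of the gradient [27], which is the almost-sure conclusion of [8];
- avoidance of strict saddle points [25], [26];
- convergence to a single point, with rates, under a Łojasiewicz inequality [28];
- laws of the iterated logarithm at a minimizer [29].

The proofs of Theorems II.1–II.3 never use that the vector fields $\nabla g_i$ are gradients. They apply equally to general stochastic approximation.

### E. Diffusion Approximation for All Time

Let $S(x)$ be the positive square root of the covariance of $\zeta(x,\xi)$. The SGD diffusion is

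$$dY_t=-\eta_{\lfloor t\rfloor}\nabla g(Y_t)\,dt+\eta_{\lfloor t\rfloor}S(Y_t)\,dB_t .\tag{5}$$

We now strengthen the continuity of the noise to

$$\mathbb E\|\zeta_i(x,\xi)-\zeta_i(y,\xi)\|^2\le L^2\|x-y\|^2 .\tag{6}$$

**Theorem II.3.** *Let Assumptions II.1–II.2 and (6) hold, and let the sample gradients be bounded by $M$. Put $\ell_n=\log(e+1/\eta_n)$ and $V'=\sum_{n=n_0}^N\eta_n^2\ell_n^2$, where $N\le\infty$. If $100L\eta_{n_0}\le1$, then (3) and (5), both started at $(n_0,x)$, can be coupled so that, for some event $\mathcal E$,*

$$P(\mathcal E^c)\le C\sqrt{V'},\qquad \mathbb E\big[\mathbf 1_{\mathcal E}\|y_n-Y_n\|^2\big]\le C\eta_n^2\ell_n^2\quad(n_0\le n\le N).$$

*The constant $C$ depends only on $d,L,M,s$.*

*If $N=\infty$ and $V'<\infty$, then $(y_n)\sim(Y_n)$ almost surely on $\mathcal E$. In that case (5) and all methods (2) have the same certain asymptotic properties.*

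Thus, for $\eta_n=cn^{-p}$ with $1/2<p\le1$, the certain asymptotic properties depend on the problem only through $g$ and the noise covariance.

### F. Momentum Beyond the Robbins–Monro Condition

Without a network, the leading effect of momentum telescopes, and the coupling lasts longer.

**Theorem II.4.** *Let $m=1$, and let Assumptions II.1–II.2 and (6) hold. Suppose that $g\ge0$ has a Lipschitz Hessian, that the sample gradients have bounded sixth moments, and that the noise has an independent additive component $\mathcal N(0,\varsigma^2I)$ with $\varsigma>0$.*

*There is a constant $C$, independent of the start, the horizon $N\le\infty$ and the schedule, with the following property. If $C\eta_{n_0}\le1$, then momentum SGD and SGD, both started at $(n_0,x)$, can be coupled so that, for some event $\mathcal E$,*

$$P(\mathcal E^c)\le C\Big(\eta_{n_0}(1+g(x))+\sum_{n=n_0}^N\eta_n^3\Big)^{1/2},\qquad \mathbb E\big[\mathbf 1_{\mathcal E}\|x_n-y_n\|^2\big]\le C\eta_n^2\quad(n_0\le n\le N).$$

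*If $N=\infty$ and $\sum\eta_n^3<\infty$, then $\|x_n-y_n\|=o(\sqrt{\eta_n})$ almost surely on $\mathcal E$.*

This covers $o(\eta^{-3})$ steps of constant size, and the whole infinite run for $\eta_n=c/\sqrt n$.

## III. Sharpness Results

With a network, the equivalence ends exactly where square summability ends.

**Theorem III.1.** *Let $d=1$ and $m=2$, and consider PSASGD with $\alpha=0$ and any period $k\ge2$.*

*(a) There is a smooth problem satisfying Assumption II.1, with a unique minimizer $x^*$ and $g(x^*)=0$, such that the following holds for every schedule satisfying Assumption II.2 with $\eta_n\to0$ and $\sum\eta_n^2=\infty$.*

- *From every start, centralized SGD satisfies $\liminf g(y_n)=0$ almost surely. If $\eta_n\log n\to0$, then $y_n\to x^*$ almost surely.*
- *For every $\delta>0$ there is a start from which, with probability at least $1-\delta$, PSASGD satisfies $g(x_n^{(i)})=1$ for all $n$ and $i$.*

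*(b) There is a problem satisfying Assumption II.1, and a start $(1,x)$, with the following property. For every $A'>0$ there are $c,C>0$ such that, for a constant step $\eta$ and $R$ rounds with $C\eta\le V:=kR\eta^2\le c$, every coupling and every event $\mathcal E$ with*

$$\mathbb E\big[\mathbf 1_{\mathcal E}|\bar x_{kR+1}-y_{kR+1}|^2\big]\le(A'\eta)^2$$

*satisfy $P(\mathcal E^c)\ge c\sqrt V$.*

Among vanishing schedules satisfying Assumption II.2, the conclusion of Theorem II.2(b) therefore holds for all problems and methods **if and only if** $\sum\eta_n^2<\infty$. It already fails at $\eta_n=c/\sqrt n$. There SGD finds the global minimizer almost surely, while PSASGD can remain on a plateau forever.

Some excitation is also necessary. If the noise is removed from the example in (b), SGD does not move, whereas PSASGD moves deterministically by a distance of order $V$.

## IV. Conclusion

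Under Robbins–Monro step sizes and non-degenerate noise, momentum, local updates and gossip do not change which asymptotic properties of the last iterate are certain. Such properties need only be proved for centralized SGD or, with a logarithmic margin on the step sizes, for its diffusion. Beyond the Robbins–Monro range, local updates can change the final loss.

We have not determined whether the logarithm in Theorem II.3 is necessary, or whether the exponent 3 in Theorem II.4 is optimal. Noise of deficient rank, as in interpolating models, is outside our assumptions.

## Appendix

### A. Useful Lemmas

We write $\|\cdot\|_p$ for the $L^p$ norm. As in [7], [8], we use the virtual iterate $z_n$. Its distance from the workers is denoted by $r_n$:

$$z_n=\bar x_n-\frac{\alpha}{1-\alpha}\bar v_{n-1},\qquad r_n=\Big(\frac1m\sum_i\|x_n^{(i)}-z_n\|^2\Big)^{1/2}.$$

Averaging the rows of (2) gives

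$$z_{n+1}=z_n-\eta_n\bar G(X_n,\xi_n).\tag{7}$$

**Lemma A.1.** *Let Assumption II.2 hold, and let the sample gradients have $L^p$ norm at most $M$ for some $p\ge2$. Run (2) from time $n_0$ with samples whose conditional laws given the past are at most $2\mu$. Put $\gamma=L\eta_{n_0}$. Then*

$$\|\bar v_n\|_p\le\sqrt2(1+\gamma K)M\eta_n,\qquad \|r_n\|_p\le\sqrt2(1+\gamma K)^2KM\eta_n .$$

*Proof.* Give matrices the norm $m^{-1/2}\|\cdot\|_F$. Each $G(X_t,\xi_t)$ has $L^p$ norm at most $\sqrt2M$. Assumption II.2 gives $\eta_{n-j}\le(1+\gamma j)\eta_n$ whenever $n-j\ge n_0$. Hence

$$\|v_n\|_p\le\sqrt2M\eta_n(1-\alpha)\sum_{j\ge0}\alpha^j(1+\gamma j)\le\sqrt2(1+\gamma K)M\eta_n .$$

Next,

$$(I-J)X_n=-\sum_{t=n_0}^{n-1}(W_{n-1}\cdots W_t-J)v_t .$$

The matrix multiplying $v_{n-j}$ has operator norm at most $\lambda^{\lfloor j/k\rfloor}$, with $0^0=1$. Also,

$$\sum_{j\ge0}\lambda^{\lfloor j/k\rfloor}(1+\gamma j)\le\frac{k}{1-\lambda}(1+\gamma K).$$

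Finally, $\|\bar x_n-z_n\|_p\le\|v_{n-1}\|_p/(1-\alpha)$. Adding the two contributions proves the bound on $r_n$. ∎

**Lemma A.2 (better of two samples).** *Let $f$ be a real function with $\mathbb Ef(\xi)=0$, and let $h\in[0,1]$. Draw $\xi,\tilde\xi\sim\mu$ and a coin with success probability $h$, all independently. Set $\xi'=\tilde\xi$ if the coin succeeds and $f(\tilde\xi)>f(\xi)$. Otherwise set $\xi'=\xi$. Then:*

1. *The law $\mu'$ of $\xi'$ satisfies $\mu'\le2\mu$ and $\mathrm{KL}(\mu'\|\mu)\le h^2$.*
2. *$\mathbb E[f(\xi')-f(\xi)]\ge h\,\mathbb Ef(\xi)_+$.*
3. *$\mathbb E\|\phi(\xi')-\phi(\xi)\|^2\le h\,\mathbb E\|\phi(\xi)\|^2$ for every centered vector function $\phi$.*

*Proof.* The density of $\mu'$ at $w$ is

$$1+h\big[\mu(f<f(w))-\mu(f>f(w))\big]\in[1-h,1+h].$$

Relative entropy is at most the $\chi^2$ divergence, which gives item 1. The expectation in item 2 equals $h\,\mathbb E(f(\tilde\xi)-f(\xi))_+$, and Jensen's inequality in $\xi$ gives the bound. By symmetry, the expectation in item 3 is at most $\frac h2\mathbb E\|\phi(\tilde\xi)-\phi(\xi)\|^2=h\,\mathbb E\|\phi(\xi)\|^2$. ∎

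**Lemma A.3.** *Let $(\mathcal F_n)_{n\ge n_0}$ be a filtration generated by Polish-valued variables. Let $\xi_n'$ be $\mathcal F_{n+1}$-measurable, with conditional law $\mu_n'$ given $\mathcal F_n$. Suppose $\sum_n\mathbb E\,\mathrm{KL}(\mu_n'\|\mu_n)\le\Xi$ for deterministic laws $\mu_n$. Then, on an extended space, there is a sequence $\xi''$ with law $\bigotimes_n\mu_n$, independent of $\mathcal F_{n_0}$, such that*

$$P(\xi_n''\ne\xi_n'\text{ for some }n)\le\sqrt{\Xi/2}.$$

*Proof.* Condition on $\mathcal F_{n_0}$. The law of $\xi_n'$ given the earlier $\xi_t'$ is a mixture of the laws $\mu_n'$. By convexity and the chain rule, every finite initial segment of $\xi'$ has relative entropy at most $\sum_n\mathbb E[\mathrm{KL}(\mu_n'\|\mu_n)\mid\mathcal F_{n_0}]$ with respect to the product law. The relative entropy of the whole sequence is the supremum over these segments. Apply Pinsker's inequality and a maximal coupling conditionally, and then Jensen's inequality. ∎

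**Lemma A.4 (Zaitsev [30]).** *Let $\chi_1,\dots,\chi_j$ be independent vectors in $\mathbb R^d$, not necessarily identically distributed, with mean zero, identity covariance and norm at most $b$. They can be coupled with independent standard Gaussian vectors $Z_u$ so that*

$$\Delta=\max_{n\le j}\Big\|\sum_{u\le n}(\chi_u-Z_u)\Big\|$$

*satisfies $\mathbb Ee^{c\Delta}\le(ej)^C$. In particular, $\|\Delta\|_2\le C'\log(ej)$. The positive constants depend only on $d$ and $b$.*

### B. Proof of Theorem II.1

*Step 1: construction.* Drive the first run by i.i.d. samples $\xi_n$. Drive the second by samples $\xi_n'$ defined as follows. Put

$$D_n=z_n'-z_n,\qquad h_n=\frac{5L\|D_n\|}{s},\qquad T=\inf\{n\ge n_0:h_n>1\}.$$

Note that $D_{n_0}=0$. For $n<T$, obtain $\xi_n'$ from $\xi_n$ by Lemma A.2, with $h=h_n$ and $f=\langle D_n,\zeta(X_n',\cdot)\rangle$. For $n\ge T$, set $\xi_n'=\xi_n$. Let $\mathcal F_n$ contain all draws before step $n$, and let $\mathbb E_n$ denote conditional expectation given $\mathcal F_n$.

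Put $\rho_n=r_n+r_n'$. Lemma A.1 applies to both runs with $\gamma K\le1/6$, so

$$\|\rho_n\|_4\le A_1\eta_n,\qquad A_1=4KM.\tag{8}$$

*Step 2: contraction.* Fix $n<T$, and write $\delta=\|D_n\|$, $\rho=\rho_n$ and $\eta=\eta_n$. By (7), $D_{n+1}=D_n-\eta(I_1+I_2+I_3)$, where

$$I_1=\frac1m\sum_i\big(\nabla g_i(x_n'^{(i)})-\nabla g_i(x_n^{(i)})\big),$$

$$I_2=\zeta(X_n',\xi_n)-\zeta(X_n,\xi_n),\qquad I_3=\zeta(X_n',\xi_n')-\zeta(X_n',\xi_n).$$

We have $\frac1m\sum_i\|x_n'^{(i)}-x_n^{(i)}\|\le\delta+\rho$. Assumption II.1 and independence across workers give

$$\|I_1\|\le L(\delta+\rho),\qquad \mathbb E_nI_2=0,\qquad \mathbb E_n\|I_2\|^2\le\frac{H(\delta+\rho)}m .$$

Lemma A.2 gives

$$\mathbb E_n\langle D_n,I_3\rangle\ge h_ns\delta=5L\delta^2,\qquad \mathbb E_n\|I_3\|^2\le\frac{5L\sigma^2\delta}{ms}.$$

With $A_0=H/(mL)+\sigma^2/(ms)$, it follows that

$$\mathbb E_n\|D_{n+1}\|^2\le(1-10L\eta)\delta^2+2L\eta\,\delta(\delta+\rho)+3L^2\eta^2(\delta+\rho)^2+15L\eta^2A_0(\delta+\rho).$$

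Since $L\eta\le1/6$, the last three terms are respectively at most

$$L\eta(3\delta^2+\rho^2),\qquad L\eta(\delta^2+\rho^2),\qquad L\eta(\delta^2+\rho^2+113A_0^2\eta^2).$$

Set $u_n=\|D_n\|^2\mathbf 1_{\{n\le T\}}$ and $q_n=3\rho_n^2+113A_0^2\eta_n^2$. For every $n\ge n_0$ we obtain

$$\mathbb E_nu_{n+1}\le(1-5L\eta_n)u_n+L\eta_nq_n .\tag{9}$$

By (8), $\mathbb Eq_n\le Q\eta_n^2$ with $Q=3A_1^2+113A_0^2$. Assumption II.2 gives $\eta_{n+1}^2\ge(1-2L\eta_n)\eta_n^2$. Induction in (9) therefore yields

$$\mathbb Eu_n\le Q\eta_n^2\qquad(n\ge n_0).\tag{10}$$

*Step 3: restoring the sampling law.* By (10),

$$\sum_{n\le N}\mathbb E\big[h_n^2\mathbf 1_{\{n\le T\}}\big]\le\Xi:=\frac{25L^2QV}{s^2}.$$

Since $h_T>1$, we get $P(T\le N,\ T<\infty)\le\Xi$. By Lemmas A.2 and A.3, there is an i.i.d. sequence $\xi''$, independent of $\mathcal F_{n_0}$, that agrees with $\xi'$ up to time $N$ except with probability at most $\sqrt{\Xi/2}$.

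The run driven by $\xi''$ has the correct law, and it is the second run in the theorem. Let $\mathcal E$ be the event that the two sample sequences agree and that $h_n\le1$ for all $n\le N$. Then

$$P(\mathcal E^c)\le\min\{1,\ \Xi+\sqrt{\Xi/2}\}\le\frac{10L\sqrt{QV}}{s}.\tag{11}$$

On $\mathcal E$ this run coincides with the one constructed in Step 1, and the root-mean-square distance between corresponding workers is at most $\sqrt{u_n}+\rho_n$. Since $\sqrt Q\le11A$ and $A_1\le4A$, (4) follows.

*Step 4: equivalence.* Let $N=\infty$ and $V<\infty$. By (8) and (10), $\sum_n(u_n+\rho_n^2)<\infty$ almost surely. Dividing (9) by $\eta_{n+1}$ and using $\eta_n/\eta_{n+1}\le1+L\eta_n$ gives

$$\mathbb E_n\frac{u_{n+1}}{\eta_{n+1}}\le\frac{u_n}{\eta_n}-4Lu_n+2Lq_n .\tag{12}$$

Because $\sum\mathbb Eq_n<\infty$, supermartingale convergence shows that $u_n/\eta_n$ converges almost surely. Its mean tends to zero by (10), so the limit is zero by Fatou's lemma.

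Finally, $\sum_n\mathbb E\rho_n^4/\eta_n^2\le A_1^4V<\infty$, so $\rho_n=o(\sqrt{\eta_n})$ almost surely. On $\mathcal E$, any two workers of the two runs are within $\sqrt{u_n}+2\sqrt m\,\rho_n$ of each other. This proves their equivalence. ∎

### C. Proof of Theorem II.2

Let the first run start at time $n_1$, and take $n_0\ge n_1$ with $6L\eta_{n_0}\le1$. Start the second method at $(n_0,z_{n_0})$, where $z_{n_0}$ is the virtual iterate of the first run. Apply the construction of Appendix B from time $n_0$.

Again $D_{n_0}=0$. By Lemma A.1, (8) holds with

$$A_1=2\sqrt2(1+LK\eta_{n_1})^2KM,$$

which does not depend on $n_0$. The derivations of (9)–(12) and Step 4 are unchanged, and $\xi''$ is independent of $z_{n_0}$. By (11), the failure probability is at most a fixed constant times $(\sum_{n\ge n_0}\eta_n^2)^{1/2}$, which tends to zero. This proves (a).

Suppose $\mathcal A$ is certain for the second method. Conditioning on $z_{n_0}$ shows that the second run lies in $\mathcal A$ almost surely. By (a), the first run lies in $\mathcal A$ with probability at least $1-\delta$ for every $\delta>0$. This proves (b). ∎

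### D. Proof of Theorem II.3

Here $C$ depends only on $d,L,M,s$. Item 3 of Assumption II.1 gives $S(x)\succeq2sI$. By (6) and Cauchy–Schwarz, $S^2$ is Lipschitz. Hence $S$ is bounded and Lipschitz, with bounded inverse.

*Step 1: blocks.* Set $t_0=n_0$ and $t_{r+1}=t_r+\lceil1/(100L\eta_{t_r})\rceil$. Consider one block. Write $a=t_r$, $b=t_{r+1}$, $j=b-a$, $\eta=\eta_a$ and $\ell=\ell_a$. Then

$$\frac1{100}\le L\eta j\le\frac1{50},\qquad \frac{50}{51}\eta\le\eta_n\le\eta\quad(a\le n\le b).$$

Condition on everything constructed before time $a$. Let $p_a=y_a$ and $p_{n+1}=p_n-\eta_n\nabla g(p_n)$. The vectors

$$\chi_n=-S(p_n)^{-1}\zeta(p_n,\xi_n),\qquad a\le n<b,$$

are independent and centered, with identity covariance and norm at most $M/s$. By Lemma A.4, we can draw the samples and a Brownian path on $[a,b]$ so that

$$\Big\|\max_{n\le b}\Big\|\sum_{u=a}^{n-1}(B_{u+1}-B_u-\chi_u)\Big\|\Big\|_2\le C\ell .\tag{13}$$

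To make this measurable in $y_a$, choose an optimal coupling for the squared maximum [31, Cor. 5.22]. Then lift it to samples and paths by regular conditional distributions. Given earlier blocks, the samples and the Brownian path each have their correct law. Thus $y$ is a run of SGD and $B$ is a Brownian motion.

*Step 2: steering.* Let $U_{n_0}=x$ and

$$dU_t=-\eta_{\lfloor t\rfloor}\nabla g(U_t)\,dt+\eta_{\lfloor t\rfloor}S(U_t)(dB_t+\theta_t\,dt).$$

Put $D_n=U_n-y_n$, and let $R$ be the first $r$ with $\|D_{t_r}\|^2>\eta_{t_r}$. In a block $r<R$, take

$$\theta_t=-\frac{S(p_n)^{-1}D_a}{j\eta_n}\qquad(n\le t<n+1).$$

From block $R$ on, take $\theta=0$. The control is known at the start of each block and satisfies $\|\theta_t\|\le C\|D_a\|$. By the Cameron–Martin formula, the increment path of $B+\int\theta\,dt$ on a block $r<R$ has conditional relative entropy

$$\frac12\int_a^b\|\theta_t\|^2dt\le\frac{C\|D_a\|^2}{\eta}\tag{14}$$

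with respect to Wiener measure.

*Step 3: the error in one block.* Let $r<R$, so that $\|D_a\|\le\sqrt\eta$. All norms in this step are conditional on earlier blocks. Since $\eta j\le C$, Doob's and Gronwall's inequalities give

$$\big\|\max_n\|y_n-p_n\|\big\|_2+\big\|\sup_t\|U_t-p_{\lfloor t\rfloor}\|\big\|_2\le C\sqrt\eta,\qquad \|U_t-U_{\lfloor t\rfloor}\|_2\le C\eta .$$

Subtracting the two dynamics gives, for $a\le n\le b$,

$$D_n=\Big(1-\frac{n-a}{j}\Big)D_a-\sum_{u=a}^{n-1}\eta_u\big(\nabla g(U_u)-\nabla g(y_u)\big)+e_n .\tag{15}$$

The remainder $e_n$ is the sum of five terms. We bound the $L^2$ norm of the maximum of each over the block.

1. The term $-\int_a^n\eta_{\lfloor t\rfloor}(\nabla g(U_t)-\nabla g(U_{\lfloor t\rfloor}))\,dt$ contributes at most $C\eta^2j\le C\eta$.
2. The term $\int_a^n\eta_{\lfloor t\rfloor}(S(U_t)-S(p_{\lfloor t\rfloor}))\theta_t\,dt$ contributes at most $C\sqrt\eta\,\|D_a\|\le C\eta$.
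3. The term $\int_a^n\eta_{\lfloor t\rfloor}(S(U_t)-S(p_{\lfloor t\rfloor}))\,dB_t$ is a martingale in the Brownian filtration of the block. It contributes at most $C\eta\sqrt j\sqrt\eta\le C\eta$.
4. The term $\sum_{u=a}^{n-1}\eta_u(\zeta(y_u,\xi_u)-\zeta(p_u,\xi_u))$ is a martingale in the sample filtration of the block. By (6), it contributes at most $C\eta$.
5. The term $\sum_{u=a}^{n-1}\eta_uS(p_u)(B_{u+1}-B_u-\chi_u)$ has weights whose size and total variation are at most $C\eta$. By summation by parts and (13), it contributes at most $C\eta\ell$.

Terms 3 and 4 use only the separate laws of $B$ and of the samples, so their dependence within the block is harmless. Thus $e^*=\max_n\|e_n\|$ satisfies $\|e^*\|_2\le C\eta\ell$.

Let $D_r^*=\max_{a\le n\le b}\|D_n\|$. Since $L\eta j\le1/50$, (15) gives

$$D_r^*\le2(\|D_a\|+e^*),\qquad \|D_b\|\le\frac{D_r^*}{50}+e^*\le\frac{\|D_a\|}{25}+2e^* .$$

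Hence $\|D_b\|_2^2\le\frac14\|D_a\|^2+C\eta^2\ell^2$.

*Step 4: conclusion.* We have $\eta_b^2\ell_b^2\ge\frac12\eta^2\ell^2$. Induction over blocks gives

$$\mathbb E\big[\|D_{t_r}\|^2\mathbf 1_{\{r\le R\}}\big]+\mathbb E\big[(D_r^*)^2\mathbf 1_{\{r<R\}}\big]\le C\eta_{t_r}^2\ell_{t_r}^2 .\tag{16}$$

For $r\ge1$, the quantity $\eta_{t_r}\ell_{t_r}^2$ is at most $C$ times the sum of $\eta_n^2\ell_n^2$ over block $r-1$. Also $D_{t_0}=0$. Therefore

$$\sum_{r:\,t_r\le N}\mathbb E\Big[\frac{\|D_{t_r}\|^2}{\eta_{t_r}}\mathbf 1_{\{r\le R\}}\Big]\le CV' .$$

This bounds the probability that block $R$ begins by time $N$. By (14), it also bounds the total relative entropy, up to a constant.

Lemma A.3, applied to the block paths, gives a Brownian motion $B''$ that equals $B+\int\theta\,dt$ on all these blocks except with probability $C\sqrt{V'}$. Let $Y$ solve (5) driven by $B''$. Let $\mathcal E$ be the event that the driving paths agree and that block $R$ does not begin by time $N$. On $\mathcal E$ we have $Y=U$ up to time $N$, so (16) proves both bounds.

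If $N=\infty$ and $V'<\infty$, then (16) gives $\sum_r(D_r^*)^2/\eta_{t_r}<\infty$ almost surely on $\mathcal E$. Block $r$ has length at most $C/\eta_{t_r}$, so $(y_n)\sim(Y_n)$.

Consequently, the probabilities of any asymptotic property under (3) and (5), started at $(n_0,x)$, differ by at most $C\sqrt{V'}$, uniformly in $x$. Apply the Markov property at time $n_0$ and let $n_0\to\infty$. This shows that a property certain for either process is certain for the other. Theorem II.2 extends the conclusion to all methods. ∎

### E. Proof of Theorem II.4

Put $\beta=\alpha/(1-\alpha)$ and $x_{n_0-1}=x$. Then $v_{n-1}=x_{n-1}-x_n$ and $x_n-z_n=\beta v_{n-1}$. The Lipschitz Hessian gives the gradient-transport identity (cf. [32])

$$\nabla g(x_n)=\nabla g(z_n)+\beta\big(\nabla g(x_{n-1})-\nabla g(x_n)\big)+O(\|v_{n-1}\|^2).$$

Define $w_n=z_n-\beta\eta_n\nabla g(x_{n-1})$. Substituting the identity into (7) and using $0\le\eta_n-\eta_{n+1}\le L\eta_n^2$, we obtain

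$$w_{n+1}=w_n-\eta_n\big(\nabla g(w_n)+\zeta(x_n,\xi_n)+e_n\big),$$

where $e_n$ is determined before step $n$ and

$$\|e_n\|\le C\big(\|v_{n-1}\|^2+\eta_n^2+\eta_n\|\nabla g(z_n)\|\big).$$

Lemma A.1 gives $\|v_{n-1}\|_6+\|x_n-w_n\|_6\le C\eta_n$.

Smoothness, bounded gradients and (7) give

$$\mathbb Eg(z_{n+1})\le\mathbb Eg(z_n)-\eta_n\mathbb E\|\nabla g(z_n)\|^2+C\eta_n^2 .$$

Multiply by $\eta_n$ and sum. Since $g\ge0$ and $\eta_n$ is non-increasing,

$$\sum_{n\le N}\eta_n^2\,\mathbb E\|\nabla g(z_n)\|^2\le\eta_{n_0}g(x)+C\sum_{n\le N}\eta_n^3 .\tag{17}$$

Now drive SGD from $x$ by the same samples, but shift their Gaussian component by $5LD_n$, where $D_n=y_n-w_n$. The relative entropy of step $n$ is $25L^2\|D_n\|^2/(2\varsigma^2)$.

The conditional mean of $D_{n+1}$ has norm at most $(1-4L\eta_n)\|D_n\|+\eta_n\|e_n\|$. By (6), its conditional variance is at most $L^2\eta_n^2\|y_n-x_n\|^2$. For small $\eta_{n_0}$, inequalities (9) and (12) therefore hold with

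$$u_n=\|D_n\|^2,\qquad q_n=C\big(\|e_n\|^2+\eta_n\|x_n-w_n\|^2\big).$$

Since $u_{n_0}\le C\eta_{n_0}^2$ and $\mathbb Eq_n\le C\eta_n^2$, induction gives $\mathbb Eu_n\le C\eta_n^2$. Summing (12) and using (17) gives

$$\sum_{n\le N}\mathbb Eu_n\le C\Big(\eta_{n_0}(1+g(x))+\sum_{n\le N}\eta_n^3\Big).$$

Lemma A.3 now yields the coupling and both bounds.

If $N=\infty$ and $\sum\eta_n^3<\infty$, then $\sum\mathbb Eq_n<\infty$. So $u_n/\eta_n\to0$ almost surely, as in Step 4 of Appendix B. Moreover,

$$\sum_n\frac{\mathbb E\|x_n-w_n\|^6}{\eta_n^3}\le C\sum_n\eta_n^3<\infty .$$

Hence $\|x_n-w_n\|=o(\sqrt{\eta_n})$ almost surely, which proves the last claim. ∎

### F. Proof of Theorem III.1

Both examples have stochastic gradients

$$\nabla g_i(x,\xi^{(i)})=g'(x)+u_i\sin x+a(x)\xi^{(i)},\qquad u_1=1,\quad u_2=-1.$$

The $\xi^{(i)}$ are independent uniform signs, and $a$ is a smooth periodic function with $1/\sqrt3\le a\le1$. Assumption II.1 holds with $s=1/(4\sqrt3)$ whenever $g'$ is bounded and Lipschitz.

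*One round.* Consider a round that starts at a common point $x$ with step $\eta$, and stays in a region where $g'=0$. All its steps equal $\eta+O(\eta^2)$. After $j$ local steps, worker $i$ has moved by

$$-\eta\Big(ju_i\sin x+a(x)\sum_{l<j}\xi_l^{(i)}\Big)+O(\eta^2).$$

The expected sine of its position is therefore $\sin x-\eta ju_i\sin x\cos x+O(\eta^2)$.

Sum the steps and average the two workers. The terms $u_i\sin x$ cancel exactly, so the displacement $\Delta$ over the round satisfies

$$\mathbb E\Delta=\frac{k(k-1)}4\eta^2\sin2x+O(\eta^3),\qquad \mathbb E\Delta^2=\frac k2\eta^2a(x)^2+O(\eta^3),\qquad |\Delta|\le2k\eta .$$

For smooth $f$ and $2k\eta\le1$, Taylor's formula gives

$$\mathbb Ef(x+\Delta)-f(x)=\frac{k\eta^2}4\big[(k-1)\sin(2x)f'(x)+a(x)^2f''(x)\big]+O(\eta^3F_x),\tag{18}$$

where $F_x$ bounds the first three derivatives of $f$ on $[x-1,x+1]$.

*Part (a).* Choose a smooth $g$ such that:

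- $g(-1)=0$, and $g=1$ on $[0,\infty)$;
- $(x+1)g'(x)>0$ for all $x<0$ with $x\ne-1$;
- $g$ is affine on $(-\infty,-2]$.

Thus $x^*=-1$. Take $a(x)^{-2}=2+\sin2x$. As in [33], the periodic drift in (18) and the periodic noise level together produce directed motion.

We first treat PSASGD. Put

$$b(x)=(k-1)(2+\sin2x)\sin2x,\qquad \Phi(x)=\int_0^x\Big(b-\frac14\Big),\qquad f(x)=\int_x^\infty e^{-\Phi}.$$

The mean of $b$ over a period is $(k-1)/2>1/4$. So $f$ is finite, positive, and decreases to zero. We have $F_x\le Ce^{-\Phi(x)}$, and the bracket in (18) equals

$$a^2(bf'+f'')=-\frac14a^2e^{-\Phi}\le-\frac1{12}e^{-\Phi}.$$

Hence, from some deterministic round on, $f$ of the common iterate is a supermartingale until that iterate falls below 2. Before then, both workers stay on the plateau.

The finitely many earlier rounds move the workers by at most a constant $C$, independent of the start $(1,x)$. By the maximal inequality, the probability of ever leaving the plateau is at most $f(x-C)/f(2)$. This is less than $\delta$ for large $x$.

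We next treat SGD. Fix $0<\varepsilon<1/3$ and any time after which all moves are shorter than $\varepsilon$. Until $|y_n+1|<\varepsilon$, the sign of $y_n+1$ does not change. During this period $|y_n+1|$ is a martingale with bounded increments minus a non-decreasing process.

The stopped martingale is bounded below, so it converges. As its increments are bounded, the sum of its conditional variances is almost surely finite. Before stopping, these variances are at least $\eta_n^2/6$, whose sum diverges. So SGD enters the $\varepsilon$-neighborhood of $x^*$ after every given time, and $\liminf g(y_n)=0$ almost surely.

Now let $\eta_n\log n\to0$. On $\{\varepsilon\le|y+1|\le2\varepsilon\}$ we have $|g'|\ge c_\varepsilon>0$, and the drift points toward $x^*$. By Hoeffding's lemma, for large $n$ the process $\exp(c_\varepsilon|y_t+1|/\eta_n)$, $t\ge n$, is a supermartingale while $y_t$ remains in this set.

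An outward crossing of the set that begins at time $n$ thus has probability at most $\exp(-c_\varepsilon\varepsilon/(2\eta_n))$. These probabilities are summable, so there are only finitely many crossings. Together with the returns just proved, this gives $y_n\to x^*$.

*Part (b).* Take $g=0$, $a=1$ and the start $\pi/4$. Let $w_r$ be the displacement of the common iterate after $r$ rounds. For $V\le1$, the moments of $\Delta$ give $\mathbb Ew_r^2\le CV$ for $r\le R$.

Put $\omega=V^{-1/2}$ and $\varphi_r=\mathbb Ee^{\mathrm i\omega w_r}$. At $x=\pi/4+w$ we have $\sin2x=1+O(w^2)$. So (18) gives

$$\varphi_{r+1}=\Big(1+\frac{\mathrm i(k-1)\sqrt V-1}{4R}\Big)\varphi_r+O(\eta^2\omega V+\eta^3\omega^3).$$

Iterating from $\varphi_0=1$ and taking imaginary parts,

$$\mathbb E\sin(\omega w_R)=e^{-1/4}\sin\frac{(k-1)\sqrt V}4+O\Big(V^{3/2}+\frac{\eta}{\sqrt V}\Big).$$

For SGD the corresponding expectation is zero, by symmetry. Under any coupling as in the statement, the two expectations differ by at most $2P(\mathcal E^c)+A'\eta/\sqrt V$. When $V$ and $\eta/V$ are small enough, this forces $P(\mathcal E^c)\ge c\sqrt V$. ∎
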